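# A SHORT PROOF OF THE DIMENSION THRESHOLD FOR SKETCH-INFORMED DISCOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator searching $K$ groups for a capable agent can save queries by first reading a short sketch of each group. Anonymous (2026) showed that, at resolution $\beta$, sketches of dimension $O(\beta^{-2}\log K)$ make the query cost independent of $K$, and that this order is necessary in a Gaussian readout model. We give a shorter, self-contained proof of both directions, with no added hypotheses and with better constants. For sufficiency, we write the error of a sketch as an average over members, so that convexity reduces the analysis to a group with one member. For necessity, we treat each query as one guess at the hidden group and bound the chance of a correct guess by Hölder's inequality. The same inequality also determines the exact exponent of the query cost below the threshold.

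## 1 INTRODUCTION

Large registries of models, tools and services are too expensive to search one entry at a time. In the two-tier model of Anonymous (2026), which we call the *source paper*, every group advertises the sum of random codewords attached to its members. Reading these sums is free, and inspecting a member costs one query. The main theorem of that paper (its Thm. 2, which builds on its Thm. 1) says that the cost stops growing with the number of groups $K$ at dimension $\Theta(\beta^{-2}\log K)$.

The original proof works with aggregates. Its upper bound computes the variance of a whole group's interference, and its lower bound tracks how the whole query budget is divided among the groups. We show that it is enough to analyze one member and one query. Our contributions are the following.

- **Concentration from one member.** The interference caused by one member is a sum of independent cosines. Convexity transfers its exponential moment to the group, so no covariance has to be computed (Sec. 3).
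- **A direct analysis of SIEVE.** We bound the algorithm's success rate in terms of the estimates it computes. This removes a case analysis and the passage back and forth between true and estimated masses (Sec. 5).
- **A lower bound from one guess.** Hölder's inequality gives the exponent of the source paper in one line, and a union bound turns it into a query bound. The assumption that groups are large is no longer needed (Sec. 5).

Sec. 2 credits the ideas we use, Sec. 4 recalls the algorithm, Sec. 6 compares the two proofs, and Sec. 7 concludes. The main theorem is proved entirely in the main text. The Appendix treats companion bounds and the exact exponent.

## 2 RELATED WORK

Sums of random codewords are the basic object of hyperdimensional computing. Thomas et al. (2021) control the cross-talk between codewords by fixing one of them and applying a sub-Gaussian bound, and our one-member estimate is that argument on the torus. Clarkson et al. (2023) estimate inner products of such sums through the Johnson–Lindenstrauss lemma. For sign codewords, their approach gives the same order of dimension as our Lem. 1.

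Locating one shifted coordinate among $K$ Gaussians is the problem of decoding orthogonal signals in noise. Our one-guess bound is an instance of the strong converse of Arimoto (1973), in the Rényi-divergence form of Polyanskiy & Verdú (2010). The underlying inequality is also called the logarithmic probability comparison bound (Atar et al., 2015; Atar & Merhav, 2014). Measuring search cost by a list of guesses goes back to Massey (1994) and Arikan (1996).

**Positioning of This Work:** The model, the algorithm, the hard instances and the threshold theorem are due to the source paper, whose proof is the only earlier one we know. From that proof we keep the outline of the analysis of SIEVE, the simulated run in which every query fails, and the pure-noise reference measure. The inequalities we use are classical. What we add is the reduction to one member and one guess, which makes the rest of the original machinery unnecessary. No result of the papers above is assumed.

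## 3 PROBLEM FORMULATION

We use the model of the source paper. There are $N$ entities in $K$ groups, called strata. Stratum $c$ has $n_c$ members and weight $\pi_c=n_c/N$. A task $\tau$ gives each attribute record $a$ a feasibility $f_\tau(a)\in\{0,1\}$ and a quality $q_\tau(a)\in\mathcal X_L=\{0,\frac1L,\dots,1\}$. A member is *qualified at level $x$* if it is feasible and has quality at least $x$. Let $T_c(x)$ be the fraction of such members in stratum $c$. Logarithms are natural, and $u_+=\max\{u,0\}$.

### 3.1 Queries and Drift

The coordinator knows the sizes $n_c$ and reads all summaries for free. The members of each stratum are placed in a uniformly random order, independently of everything else. A query to $c$ reveals the record of its next member.

Summaries may be out of date. If the summary of $c$ has age $\Delta_c$, each $T_c(x)$ has changed by at most $v_c\Delta_c$ since it was built. The population is fixed during a search, and $T_c$ refers to search time unless we say otherwise.

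### 3.2 Sketches and Their Error

Each record has a label in a finite set $\Sigma$, which determines its feasibility and quality for every task. Let $\Sigma_{\tau,x}$ be the set of labels qualified at level $x$, and let $A\ge1$ bound the size of all these sets. Each label $\sigma$ has a codeword $t_\sigma\in\mathbb C^d$. The coordinates of all codewords are i.i.d. uniform on the unit circle, independently of the task and the population. Writing $\sigma_i$ for the label of member $i$, the sketch and the estimate are

$$S_c=\sum_{i\in c}t_{\sigma_i},\qquad \hat T_c(x)=\frac1{d\,n_c}\sum_{\sigma\in\Sigma_{\tau,x}}\operatorname{Re}\langle t_\sigma,S_c\rangle .$$

Here $\langle u,v\rangle=\sum_j\bar u_jv_j$, and the membership and size of $c$ are those at build time.

**Lemma 1.** *Let $\eta>0$, $\delta\in(0,1)$ and $d\ge A\eta^{-2}\log\frac{4K(L+1)}\delta$. With probability at least $1-\delta/2$,*

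$$|\hat T_c(x)-T_c(x)|\le\eta+v_c\Delta_c\qquad\text{for all }c\in[K],\ x\in\mathcal X_L.$$

*Proof.* Fix $c$ and $x$, and work first at build time. Since $\langle t_\sigma,t_\sigma\rangle=d$,

$$d\big(\hat T_c(x)-T_c(x)\big)=\frac1{n_c}\sum_{i\in c}\xi_i=:\bar\xi,\qquad \xi_i:=\sum_{\sigma\in\Sigma_{\tau,x}\setminus\{\sigma_i\}}\operatorname{Re}\langle t_\sigma,t_{\sigma_i}\rangle .$$

Given $t_{\sigma_i}$, the variable $\xi_i$ is a sum of at most $Ad$ cosines of independent uniform angles. Each cosine satisfies $\mathbb E e^{\lambda\cos\phi}=\sum_{k\ge0}(\lambda^2/4)^k/(k!)^2\le e^{\lambda^2/4}$. By convexity of the exponential, whatever the dependence among the $\xi_i$,

$$\mathbb E e^{\lambda\bar\xi}\le\frac1{n_c}\sum_{i\in c}\mathbb E e^{\lambda\xi_i}\le e^{Ad\lambda^2/4}.$$

Markov's inequality with $\lambda=\pm2\eta/A$ gives

$$\mathbb P\big(|\hat T_c(x)-T_c(x)|>\eta\big)\le2e^{-d\eta^2/A}.\tag{1}$$

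Take a union bound over the $K(L+1)$ pairs $(c,x)$, and add the drift $v_c\Delta_c$. □

### 3.3 Success Criterion and Hard Instances

For a resolution $\beta\in(0,1]$ and a target fraction $q\in(0,1]$, put

$$T^{(\beta)}(x)=\sum_{c:\,T_c(x)\ge\beta}\pi_cT_c(x).$$

The problem is *feasible* if $T^{(\beta)}(0)\ge q$. In that case let $x^\star=\max\{x\in\mathcal X_L:T^{(\beta)}(x)\ge q\}$.

**Definition 1 (Success).** A coordinator is $(\tau,q,\beta,\delta)$-*successful* if, whenever the problem is feasible, it returns a member qualified at level $x^\star$ with probability at least $1-\delta$. We write $Q$ for its number of queries.

The lower bound of the source paper is stated for the following instances and observations.

**Definition 2 (Needle ensemble).** All strata have size $n$, with $\beta n\in\mathbb N$, and $q=\beta/K$. In instance $E_C$, for $C\in[K]$, exactly $\beta n$ members of stratum $C$ have a feasible record of quality $1$. Every remaining member of each stratum $c$ has a fixed infeasible record $b_c$. Success therefore means returning one of the $\beta n$ qualified members.

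**Definition 3 (Readout model).** On $E_C$, the coordinator sees the summaries only through

$$Y_c=\beta\,\mathbf 1\{c=C\}+Z_c,\qquad Z_1,\dots,Z_K\ \text{i.i.d. }\mathcal N\big(0,\tfrac1{2d}\big).$$

It queries adaptively and may use independent randomness $U$. It returns a revealed member, nothing, or a *blind pick*, which is a uniformly random unrevealed member of a stratum it chooses. We realize a blind pick as the next member in that stratum's order.

The variance $1/(2d)$ is the source paper's calibration to the sketch. We allow any real $d>0$ in Def. 3, so every noise level is covered.

## 4 THE SIEVE ALGORITHM

SIEVE discards strata whose estimates are small, chooses a quality level, and samples the remaining strata in proportion to their estimated qualified mass. Alg. 1 restates it with the budget $Q_{\max}$ as a parameter.

**Algorithm 1** SIEVE (Anonymous, 2026)

1. For each $x\in\mathcal X_L$, let $D(x)=\{c:\hat T_c(x)\ge\beta/2\}$ and $M(x)=\sum_{c\in D(x)}\pi_c\hat T_c(x)$.
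2. Let $\hat x$ be the largest $x$ with $M(x)\ge3q/4$, or $0$ if there is none.
3. Up to $Q_{\max}$ times, draw $c\in D(\hat x)$ with probability $\pi_c\hat T_c(\hat x)/M(\hat x)$ and query it. Return the revealed member if it is qualified at level $\hat x$.
4. Report failure if the budget runs out or a draw or query is impossible.

## 5 THEORETICAL GUARANTEES

We first bound the cost of SIEVE when the sketches are accurate, and then prove the threshold.

**Theorem 1 (SIEVE guarantees).** *Suppose the problem is feasible, $d$ is as in Lem. 1, and $\eta+v_c\Delta_c\le\beta/4$ for every $c$. Put $p=\max\{3q/8,\ \beta/4\}$. With any budget $Q_{\max}\ge p^{-1}\log(2/\delta)$, SIEVE returns a member qualified at level $x^\star$ with probability at least $1-\delta$.*

This covers the budget of the source paper, which is $\lceil4p^{-1}\log(2/\delta)\rceil$.

*Proof.* Fix codewords for which every estimate is within $\beta/4$ of the truth. By Lem. 1, this excludes probability at most $\delta/2$.

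If $T_c(x^\star)\ge\beta$, then $\hat T_c(x^\star)\ge\frac34T_c(x^\star)\ge\beta/2$. Summing over these strata gives $M(x^\star)\ge3q/4$. Hence $\hat x\ge x^\star$, so any returned member is correct, and $M(\hat x)\ge3q/4$.

From now on omit the argument $\hat x$. For $c\in D$ we have $T_c\ge\hat T_c-\beta/4\ge\hat T_c/2>0$. Failed queries remove only unqualified members. So no stratum of $D$ runs out, and after any sequence of failures the next query succeeds with probability at least

$$\sum_{c\in D}\frac{\pi_c\hat T_c}{M}\,T_c\ \ge\ \frac1{2M}\sum_{c\in D}\pi_c\hat T_c^2\ \ge\ \frac12\max\Big\{M,\frac\beta2\Big\}\ \ge\ p.\tag{2}$$

The middle step uses $M^2\le\sum_{c\in D}\pi_c\hat T_c^2$ (Cauchy–Schwarz) and $\hat T_c\ge\beta/2$. All $Q_{\max}$ queries therefore fail with probability at most $e^{-pQ_{\max}}\le\delta/2$. □

**Remark 1 (Participation rate).** Let $R=\sum_{D}\pi_cT_c^2\big/\sum_{D}\pi_cT_c$. For the codewords fixed above, $\frac23T_c\le\hat T_c\le2T_c$ on $D$, so the left side of (2) is also at least $R/3$. The expected number of queries is then at most $\min\{1/p,\ 3/R\}$.

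**Theorem 2 (Decision-sufficient dimension).** *Let $K\ge2$.*

*(a) Suppose $d\ge64A\beta^{-2}\log\frac{4K(L+1)}\delta$ and $8v_c\Delta_c\le\beta$ for all $c$. Then SIEVE with budget $\lceil4\beta^{-1}\log(2/\delta)\rceil$ is $(\tau,q,\beta,\delta)$-successful on every population.*

*(b) Suppose $d\le\alpha^2\beta^{-2}\log K$ with $\alpha\in(0,1)$, and put $h=\beta K^{-(1-\alpha)^2}$. In the readout model, every coordinator that is successful on all of $E_1,\dots,E_K$ satisfies*

$$\frac1K\sum_{C=1}^K\mathbb E_{E_C}[Q]\ \ge\ \frac{(1-\delta-h)_+^2}{2h}.$$

*This is at least $\frac{(1-\delta)^2}{8\beta}K^{(1-\alpha)^2}$ once $h\le(1-\delta)/2$.*

*Consequently, for fixed $A,L,\delta$, the dimension needed for an expected cost independent of $K$ is $d^*=\Theta(\beta^{-2}\log K)$. As in the source paper, necessity refers to the readout model.*

*Proof.* Part (a) is Thm. 1 with $\eta=\beta/8$. For part (b), draw $C$ uniformly from $[K]$, so that the quantity to bound is $\mathbb E[Q]$.

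*Step 1 (one guess).* Let $\psi=\psi(Y,U)\in[K]$ be any guess of $C$. Let $\mathbb P_0$ be the same experiment with the readouts replaced by pure noise, $Y=Z$. Under $\mathbb P_0$ the guess is independent of $C$, so $\mathbb P_0(\psi=C)=1/K$. The likelihood ratio $\Lambda=\mathrm d\mathbb P/\mathrm d\mathbb P_0=e^{2d\beta Y_C-d\beta^2}$ has moments $\mathbb E_0\Lambda^r=e^{r(r-1)d\beta^2}$. By Hölder's inequality and $e^{d\beta^2}\le K^{\alpha^2}$,

$$\mathbb P(\psi=C)=\mathbb E_0\big[\Lambda\mathbf 1\{\psi=C\}\big]\le\big(\mathbb E_0\Lambda^{1/\alpha}\big)^{\alpha}K^{-(1-\alpha)}=\Big(\frac{e^{d\beta^2/\alpha}}K\Big)^{1-\alpha}\le K^{-(1-\alpha)^2}.\tag{3}$$

*Step 2 (a search is a list of guesses).* Call a query or a blind pick a *look*. Simulate the coordinator on $(Y,U)$, answering every query to $c$ with $b_c$. Let its $k$-th look be at position $j_k$ of stratum $c_k$. Once the simulation stops or is undefined, pad the list with $(c_k,j_k)=(1,1)$. The list depends only on $(Y,U)$, and the real run follows it up to and including its first look at a qualified member.

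Given $(C,Y,U)$, the orders are still uniform, so the member at $(c_k,j_k)$ is qualified with probability $\beta\,\mathbf 1\{c_k=C\}$. By (3) with $\psi=c_k$, each entry of the list is qualified with probability at most $h$.

If the run succeeds with $Q\le s$, then one of the first $\lfloor s\rfloor+1$ entries is qualified. A union bound gives

$$\mathbb P(Q>s)\ \ge\ 1-\delta-(s+1)h\qquad\text{for every real }s\ge0.\tag{4}$$

Integrating the positive part of the right side over $s\ge0$ proves (b).

Finally, the dimension in (a) is $O(\beta^{-2}\log K)$ and the budget does not involve $K$. The bound in (b) tends to infinity with $K$, so a bounded cost forces $d>\alpha^2\beta^{-2}\log K$ for all large $K$. □

**Remark 2 (Both bounds in one model).** The Gaussian readouts satisfy (1) with $A=1$, and part (a) uses no other property of the sketch. Thus (a) also holds within the readout model.

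## 6 COMPARISON WITH THE ORIGINAL PROOF

Tab. 1 lists the steps that have been replaced.

**Table 1: Ingredients of the two proofs.** Appendix numbers refer to the source paper.

| Part | Original proof | This proof |
|---|---|---|
| Sketch error (A.4) | Enumeration of phase cancellations for two second moments, a range bound, Bernstein's inequality | Exponential moment of a cosine, convexity, Markov's inequality |
| Success rate (A.5) | Two-sided comparison of weights by cases, passage to the true mass and back | The single chain (2) |
| Reduction (A.7) | Per-stratum loads, a separate conditional analysis of blind picks, a discrete tail-sum lemma | The union bound (4), integrated |
| Gaussian step (A.10) | Truncation of the likelihood ratio, a tuned cutoff, a Gaussian tail estimate | The single chain (3) |

Every bound is at least as strong as before. The dimension constant drops from $512$ to $64$, and the sufficient budget drops by a factor of four. The lower bound improves from $(1-\delta-3h)_+^2/(3h)$ to $(1-\delta-h)_+^2/(2h)$.

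The hypothesis $n\ge2K/\beta$ also disappears. The original proof uses it to control a blind pick conditionally on earlier failures. Step 2 never conditions on failures, and a fixed position in the stratum $C$ is qualified with probability exactly $\beta$ for every $n$.

## 7 CONCLUSION

The threshold $\beta^{-2}\log K$ follows from two exponential moments, one of a cosine and one of a Gaussian. Convexity extends the first from a member to a stratum. Hölder's inequality and a union bound extend the second from a guess to a search. Like the original, our lower bound concerns noisy linear readouts and makes no claim about unrestricted decoding of an exact sketch.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

## A APPENDIX

Thms. 1 and 2 do not depend on this appendix. App. A.1 recovers the other lower bounds of the source paper, and App. A.2 sharpens its exponent.

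### A.1 The remaining query floors

Step 2 gives $\mathbb E[Q]\ge(1-\delta-h)_+^2/(2h)$ whenever each list entry is qualified with probability at most $h$.

**No summaries.** On the needle ensemble without readouts, the list is independent of $C$. We may take $h=\beta/K$, which gives the $\Omega(K/\beta)$ bound.

**Rarity.** Take a single stratum and $\beta\le q$. Let $qn$ of its $n$ members be feasible with quality $1$, and let the rest share one infeasible record. Even if the coordinator knows this composition, we may take $h=q$, which gives the $\Omega(1/q)$ bound.

**Hard budgets.** On the same instance, let $q<1/2$ and $n\ge q^{-1}\log(1/\delta)$. A successful coordinator that never exceeds $B$ queries has

$$B\ge\frac{(1-2q)\log(1/\delta)}{2q}-1.$$

We follow the source paper's argument, counting the blind pick as a look. The claim is immediate if $B>n/2$. Otherwise, the coordinator fails whenever the first $B+1$ members are unqualified, so

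$$\delta\ge\prod_{k=0}^{B}\Big(1-\frac{qn}{n-k}\Big)\ge(1-2q)^{B+1}\ge\exp\Big(-\frac{2q(B+1)}{1-2q}\Big).$$

Taking logarithms proves the claim. The budget $O(q^{-1}\log\delta^{-1})$ of Thm. 1 is therefore optimal in order.

### A.2 The exact exponent below the threshold

Applying Hölder's inequality after the union bound improves the exponent $(1-\alpha)^2$ to $1-\alpha^2$. The latter counts the empty strata whose readouts exceed $\beta$, a calculation familiar from sparse signal detection (Donoho & Jin, 2004).

**Proposition 1.** *Fix $\beta\in(0,1]$ and $\alpha,\delta\in(0,1)$. Let $K\to\infty$ with $d\beta^2=(\alpha^2+o(1))\log K$. In the readout model, the optimal average expected cost of a successful coordinator on the needle ensemble is $K^{1-\alpha^2+o(1)}$.*

*Proof. Lower bound.* Fix $0<\gamma<1-\alpha^2$, and choose $\theta\in(0,1)$ with $\gamma+\alpha^2/\theta<1$. Let $s=K^\gamma$, and let $F$ be the event that one of the first $\lfloor s\rfloor+1$ list entries is qualified. Under $\mathbb P_0$, each entry is qualified with probability $\beta/K$. Hölder's inequality, used as in (3), gives

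$$\mathbb P(F)\le\big(e^{d\beta^2/\theta}\,\mathbb P_0(F)\big)^{1-\theta}\le\big(e^{d\beta^2/\theta}(s+1)\beta/K\big)^{1-\theta}\longrightarrow0.$$

Success with $Q\le s$ implies $F$. Hence $\mathbb E[Q]\ge s\,\mathbb P(Q>s)\ge(1-\delta-o(1))K^\gamma$.

*Upper bound.* Put $z=\sqrt{\log(2/\delta)/d}$, which tends to $0$, and $m=\lceil\beta^{-1}\log(2/\delta)\rceil$. Query each stratum with $Y_c\ge\beta-z$ up to $\min\{m,n\}$ times, and return the first qualified member found.

Stratum $C$ is skipped with probability at most $e^{-dz^2}=\delta/2$. If it is kept, all its queries fail with probability at most $(1-\beta)^m\le\delta/2$. The coordinator is therefore successful. For large $K$ we have $z<\beta$, so each other stratum is kept with probability at most $e^{-d(\beta-z)^2}=K^{-\alpha^2+o(1)}$. The expected cost is at most $m\big(1+K^{1-\alpha^2+o(1)}\big)$. □
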